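\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand\G{\boldsymbol G}
\newcommand\Y{\boldsymbol Y}
\newcommand\SIGMA{\boldsymbol\sigma}
\newcommand\PSI{\boldsymbol\psi}
\newcommand\THETA{\boldsymbol\theta}
\newcommand\Erw{\mathrm E}
\newcommand\pr{\mathrm P}
\newcommand\Var{\mathrm{Var}}
\newcommand\dd{\mathrm d}
\newcommand\cB{\mathcal B}
\newcommand\cF{\mathcal F}
\newcommand\cI{\mathcal I}
\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\newcommand\cV{\mathcal V}
\newcommand\FF{\mathbb F}
\newcommand\dinf{d_{\mathrm{inf}}}
\newcommand\bck[1]{\left\langle{#1}\right\rangle}
\DeclareMathOperator{\artanh}{artanh}

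\begin{document}

\title{Optimality and universality of the cavity formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the teacher-student scheme of [Coja-Oghlan, Krzakala, Perkins, Zdeborov\'a: Advances in Mathematics 2018] every constraint picks its variables uniformly at random. We ask whether the teacher could convey more by drawing them from another distribution. For Boolean spins and sign-symmetric constraints we determine the mutual information for every distribution under which only $o(n)$ pairs of variables occur together twice. The formula consists of an energy that is linear in the distribution and an explicit entropy that does not depend on the model. It shows that the uniform distribution is optimal in this class. For Low-Density Generator Matrix codes every regular distribution in the class attains the optimum. In particular, sparse linear systems over $\FF_2$ sampled from any regular hypergraph with small codegrees have the same asymptotic rank as uniformly random ones. Moreover, the reciprocal of the information-theoretic threshold is a convex function of the model. On large alphabets both optimality and convexity fail.
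\end{abstract}

\maketitle

\section{Introduction}

\noindent
The cavity method predicts how much a sparse random set of noisy observations reveals about a hidden assignment. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a~\cite{CKPZ} proved the prediction for a broad class of models in which a ``teacher'' draws the variables of each observation uniformly at random. Both halves of their proof rely on uniformity. One half compares the model on $n$ variables with the same model on $n+1$ variables. The other half is an interpolation argument whose convexity condition concerns independently sampled variables.

Yet there is no reason why a teacher should sample uniformly. She could query some variables more often than others, arrange the variables in layers, confine each observation to a short window, or select the observations from an algebraic structure. Such choices are common in coding and hashing, where they can greatly improve the performance of efficient algorithms. So can any of them convey more information than the uniform choice? And which of them convey the same amount?

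We answer both questions for Boolean spins and sign-symmetric observations, provided that few pairs of variables are observed together twice. The uniform teacher cannot be beaten, although many others are just as good. Both facts follow from one formula for the mutual information of an arbitrary teacher, which we state in Section~\ref{Sec_general}. We begin with two applications.

\subsection{LDGM codes}\label{Sec_ldgm}
Fix $k\geq2$, $d>0$ and $\eta\in[0,1/2)$. Let $\nu_n$ be a probability distribution on subsets of $[n]$ whose sizes are bounded independently of $n$. Choose a message $\SIGMA^*\in\{\pm1\}^n$ uniformly and draw $\mathrm{Po}(dn/k)$ sets independently from $\nu_n$. For each of these sets $A$ transmit $\prod_{x\in A}\SIGMA^*_x$, flipped independently with probability $\eta$. Let $I(\nu_n)$ be the mutual information between $\SIGMA^*$ and the list of sets and received bits.

This is a general fountain code with checks of bounded size (cf.~\cite{Luby}). If $\nu_n$ is uniform on the $k$-sets, it is the Low-Density Generator Matrix code of~\cite[Theorem~1.4]{CKPZ}. Call $(\nu_n)$ \emph{spread} if the expected number of pairs $\{x,y\}$ that lie in at least two of the drawn sets is $o(n)$. For instance, it suffices that the expected number of four-cycles in the factor graph is $o(n)$.

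We need some notation. Let $\Lambda(z)=z\ln z$ with $\Lambda(0)=0$, and let $h(\theta)=-\Lambda(\frac{1+\theta}2)-\Lambda(\frac{1-\theta}2)$ be the entropy of a spin with mean $\theta$. For $t\geq0$ put
\[
\chi_t(\theta)=\sqrt{1-\theta^2}\,\cos(t\artanh\theta),\qquad\chi_t(\pm1)=0,\qquad w(t)=\frac1{(1+t^2)\cosh(\pi t/2)}.
\]
From now on $\pi$ denotes a probability distribution on $[-1,1]$ that is \emph{even}, i.e., invariant under $\theta\mapsto-\theta$. Its transform is $\hat\pi(t)=\int\chi_t\,\dd\pi$. Let $\cP_+$ be the set of even distributions with $\hat\pi(t)\geq0$ for all $t$, and for $\pi\in\cP_+$ let
\begin{equation}\label{eqS}
\cS(\pi)=\int_0^\infty\big(1-\hat\pi(t)+\Lambda(\hat\pi(t))\big)\,w(t)\,\dd t.
\end{equation}

\begin{theorem}\label{Thm_opt}
With $\THETA_1,\ldots,\THETA_k$ drawn independently from $\pi$, let
\[
\cI(k,d,\eta)=\inf_{\pi\in\cP_+}\Big\{\frac dk\Big(\Erw\big[h((1-2\eta)\THETA_1\cdots\THETA_k)\big]-h(1-2\eta)\Big)+\cS(\pi)\Big\}.
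\]
If $\nu_n$ is uniform on the $k$-sets, then $I(\nu_n)/n\to\cI(k,d,\eta)$. For every spread sequence $(\nu_n)$ whose sets have average size at most $k$,
\[
\limsup_{n\to\infty}I(\nu_n)/n\leq\cI(k,d,\eta).
\]
\end{theorem}

Thus, one and the same ensemble is optimal at every rate and every noise level. The next theorem identifies the other optimal ensembles on $k$-sets. Let $d_x$ be the expected number of drawn sets that contain $x$.

\begin{theorem}\label{Thm_univ}
Suppose that $(\nu_n)$ is spread and supported on $k$-sets. If $\sum_x|d_x-d|=o(n)$, then $I(\nu_n)/n\to\cI(k,d,\eta)$. The converse holds whenever $\cI(k,d,\eta)<\frac dk(\ln2-h(1-2\eta))$.
\end{theorem}

\noindent
The last condition says that $d$ exceeds the information-theoretic threshold.

\subsection{Random linear equations}
For $\eta=0$ the mutual information is $\ln2$ times the expected rank of the generator matrix. For uniformly random rows with $k$ ones this rank is known, and it is given by the expression below~\cite{CEGHR,CFP}. Theorem~\ref{Thm_univ} shows that the formula requires much less randomness.

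\begin{corollary}\label{Cor_rank}
Let $k\geq3$. Let $H_n$ be a $D_n$-regular $k$-uniform hypergraph on $[n]$ whose maximum pair codegree is $o(D_n)$. Let $\boldsymbol M$ be the incidence matrix of $\lfloor dn/k\rfloor$ independent uniformly random edges of $H_n$. Then, in probability,
\[
\frac1n\mathrm{rk}_{\FF_2}(\boldsymbol M)\to1-\max_{\alpha\in[0,1]}\Big\{\exp(-d\alpha^{k-1})+d\alpha^{k-1}-\frac{d(k-1)}k\alpha^k-\frac dk\Big\}.
\]
\end{corollary}

Examples include all Steiner triple systems and the $k$-term arithmetic progressions modulo a prime. A further example consists of the $k$-subsets of $\mathbb Z/n\mathbb Z$ that fit into an interval of length $\ell_n$, where $\ell_n\to\infty$ arbitrarily slowly.

\section{Designs, the cavity formula and the information-theoretic threshold}\label{Sec_general}

\noindent
This section contains the general results. Theorem~\ref{Thm_main} determines the mutual information of an arbitrary teacher. Theorem~\ref{Thm_best} and Corollary~\ref{Cor_thr} draw the conclusions, and Theorem~\ref{Thm_large} shows that these do not extend to large alphabets.

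\subsection{The mutual information}
Fix an upper bound $k$ on the arities. A \emph{prior} of arity $j\in\{0,\ldots,k\}$ is the distribution $p$ of a random weight function $\PSI:\{\pm1\}^j\to[0,2^k]$ such that $\Erw[\PSI(\tau)]=1$ for all $\tau$. It describes the channel that on input $\tau$ outputs a function drawn from $\psi(\tau)\dd p(\psi)$. The bound $2^k$ is no restriction on the channel, because likelihood functions can be normalized to have average one. We assume the following symmetry.
\begin{description}
\item[SGN] For all $s\in\{\pm1\}^j$ the function $\tau\mapsto\PSI(s_1\tau_1,\ldots,s_j\tau_j)$ has distribution $p$.
\end{description}
This condition holds for parities sent over any binary memoryless symmetric channel. It also holds for any Boolean predicate applied to literals with uniformly random signs. Hard constraints are allowed.

\begin{definition}
A \emph{design} $\lambda$ on a finite set $V$ of variables is a finite list of constraints $a$. Each has a tuple $\partial a$ of at most $k$ distinct variables, a prior $p_a$ of arity $|\partial a|$ and an intensity $\lambda_a\geq0$. The design defines the following experiment.
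\begin{description}
\item[DES1] Choose $\SIGMA^*\in\{\pm1\}^V$ uniformly.
\item[DES2] Obtain the factor graph $\G^*$ by independently including $\mathrm{Po}(\lambda_a)$ copies of each $a$. Every copy independently receives a weight function from the distribution $\psi(\SIGMA^*_{\partial a})\dd p_a(\psi)$.
\end{description}
In the null model $\G$ the weight functions are drawn from $p_a$ instead.
\end{definition}

Let $Z(G)$ be the average over $\sigma\in\{\pm1\}^V$ of the product of the weight functions of $G$. Then $Z$ is the density of $\G^*$ with respect to $\G$. Hence,
\[
F(\lambda)=\Erw[\ln Z(\G^*)]=\Erw[\Lambda(Z(\G))]
\]
is the Kullback-Leibler divergence of $\G^*$ from $\G$. With $\PSI_a$ drawn from $p_a$, the mutual information equals
\begin{equation}\label{eqIF}
I(\lambda)=I(\SIGMA^*;\G^*)=\sum_a\lambda_a\Erw[\Lambda(\PSI_a(1,\ldots,1))]-F(\lambda).
\end{equation}

Write $|\lambda|=\sum_a\lambda_a$. Let $\lambda_x$ and $\lambda_{xy}$ be the total intensities of the constraints that contain $x$, respectively both $x$ and $y$. A sequence of designs on $n$ variables is \emph{spread} if
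\begin{description}
\item[SPR] $|\lambda|=O(n)$ and $\sum_{x\neq y}\min\{\lambda_{xy},1\}^2=o(n)$.
\end{description}
This agrees with Section~\ref{Sec_ldgm}, because $\pr[\mathrm{Po}(z)\geq2]=\Theta(\min\{z,1\}^2)$.

We extend every weight function multilinearly to $[-1,1]^j$. Given a family $\pi=(\pi_x)_{x\in V}\in\cP_+^V$, draw $\THETA_x$ from $\pi_x$ independently and let
\[
\cB(\lambda,\pi)=\sum_a\lambda_a\Erw[\Lambda(\PSI_a(\THETA_{\partial a}))]-\sum_{x\in V}\cS(\pi_x),\qquad\cB(\lambda)=\sup_{\pi\in\cP_+^V}\cB(\lambda,\pi).
\]
We call the first sum the \emph{energy}.

\begin{theorem}\label{Thm_main}
If {\bf SGN} and {\bf SPR} hold, then $F(\lambda)=\cB(\lambda)+o(n)$.
\end{theorem}

\noindent
The designs for different $n$ need not be related. The variables need not fall into finitely many types, their expected degrees may be unbounded, and no convexity condition is required.

\subsection{The best teacher}
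Let $\bar\lambda$ be the average of $\lambda$ over all permutations of $V$. This design uses each prior as often as $\lambda$ does, but applies it to uniformly random variables. For a prior $p$ of arity $j$ and independent samples $\THETA_i$ from a single $\pi\in\cP_+$, let $e_p(\pi)=\Erw[\Lambda(\PSI(\THETA_1,\ldots,\THETA_j))]$.

\begin{theorem}\label{Thm_best}
If {\bf SGN} and {\bf SPR} hold, then $I(\lambda)\leq I(\bar\lambda)+o(n)$. Moreover,
\begin{equation}\label{eqUnif}
F(\bar\lambda)=\sup_{\pi\in\cP_+}\Big\{\sum_a\lambda_ae_{p_a}(\pi)-n\cS(\pi)\Big\}+o(n).
\end{equation}
\end{theorem}

\subsection{The information-theoretic threshold}
For a prior $p$ of arity $k$ consider the uniform design of total intensity $dn/k$. Let $\dinf(p)$ be the infimum of all $d$ for which $\limsup F/n>0$. Under the assumptions of~\cite[Theorem~2.6]{CKPZ} this is the threshold defined there. Since $\cS$ does not depend on $d$ or $p$, we can solve~\eqref{eqUnif} for the threshold.

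\begin{corollary}\label{Cor_thr}
If {\bf SGN} holds, then
\[
\frac1{\dinf(p)}=\sup_{\pi\in\cP_+\setminus\{\delta_0\}}\frac{e_p(\pi)}{k\,\cS(\pi)}.
\]
In particular, $p\mapsto1/\dinf(p)$ is convex.
\end{corollary}

\noindent
Thus, a mixture of models that are each below their thresholds is below its threshold as well.

\subsection{More than two spins}
The definitions of $I$, $F$, $\bar\lambda$ and $\dinf$ make sense for any finite set $\Omega$ of spins and any bounded weight functions with $\Erw[\PSI(\tau)]=1$. In this generality the answer changes.

\begin{theorem}\label{Thm_large}
\begin{enumerate}
\item For every $\Omega$ and every design, $I(\bar\lambda)\geq(1-1/\mathrm e)I(\lambda)$.
\item For every $\varepsilon>0$ there are a set $\Omega$ and spread designs with $I(\lambda)=\Theta(n)$ and $I(\bar\lambda)\leq(1-1/\mathrm e+\varepsilon)I(\lambda)$.
\item There are a set $\Omega$ and priors $p_1,\ldots,p_4$ of arity two such that $\dinf(\frac14\sum_ip_i)<\min_i\dinf(p_i)$.
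\end{enumerate}
\end{theorem}

\noindent
In (2) and (3) the set $\Omega$ is a vector space and the priors are invariant under translations, which is the analogue of {\bf SGN}.

\subsection{Discussion and related work}
Montanari~\cite{MontanariBounds} and Abbe and Montanari~\cite{AM} applied the interpolation method to sparse codes. The exact formula of~\cite{CKPZ} was subsequently extended to given degree distributions and to more general weights~\cite{BJ,CHLMPP,PP}. Giurgiu, Macris and Urbanke~\cite{GMU} showed that spatial coupling preserves the conditional entropy of certain code ensembles. Dominguez and Mourrat~\cite{DM} obtained a one-sided bound for the two-community block model without convexity, and the recent preprint~\cite{kSAT} studies the cost of planting in typed matching models. These works concern ensembles built from large classes of exchangeable variables. By contrast, a spread design may have no symmetry at all. For the orientability threshold, a universality result for arithmetic progressions is due to Mitzenmacher, Panagiotou and Walzer~\cite{MPW}.

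The optimality of the uniform design would follow at once if $I(\lambda)$ were concave in $\lambda$. For noiseless parities it is, by a theorem of Dughmi, Roughgarden and Yan on matroid rank functions~\cite{DRY}. For Gaussian channels the mutual information is concave in the signal-to-noise ratios. This underlies the Hopf-type formula of Chen, Mourrat and Xia~\cite{CMX} and the Gibbs-Bogoliubov inequality of Okuyama and Ohzeki~\cite{OO}, which are the closest precedents of~\eqref{eqUnif}. However, Kireeva and Mourrat~\cite{KM} showed that concavity in Poisson intensities fails in general. Since $\cB(\lambda)$ is a supremum of affine functions, Theorem~\ref{Thm_main} restores concavity up to $o(n)$ under {\bf SGN} and {\bf SPR}. In spirit the theorem resembles the universality of the mean-field approximation for Potts models on graphs of large degree~\cite{BM}. To our knowledge the entropy~\eqref{eqS} is new.

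Some hypothesis like {\bf SPR} is necessary in Theorems~\ref{Thm_univ} and~\ref{Thm_main}. Indeed, a teacher who only uses the parities of $n/k$ disjoint sets conveys at most $(n/k)\ln2$, however large $d$ is. We do not know whether the inequalities in Theorems~\ref{Thm_opt} and~\ref{Thm_best} remain true without {\bf SPR}. For such designs we only prove Theorem~\ref{Thm_large}(1).

\subsection{Preliminaries and notation}
We write $\bck{\,\cdot\,}_G$ for the Gibbs average of $G$, so that $\bck{\,\cdot\,}_{\G^*}$ is the posterior average. When a mutual information involves random index sets, we always condition on these sets.

Adding a constraint with weight function $\psi$ multiplies $Z(G)$ by $\bck\psi_G$, and $\Erw\bck{\PSI_a}_G=1$. Differentiating the Poisson probabilities therefore gives
\begin{equation}\label{eqDeriv}
\frac{\partial F}{\partial\lambda_a}=\Erw[\Lambda(\bck{\PSI_a}_{\G^*})]\in[0,k].
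\end{equation}
Suppose that $\Y$ consists of further constraints generated from the same ground truth. By Jensen's inequality, $\Erw[\Lambda(\bck\psi_{\G^*+\Y})\mid\G^*]\geq\Lambda(\bck\psi_{\G^*})$ for every $\psi$. Moreover,
\begin{equation}\label{eqInfo}
0\leq\Erw[\Lambda(\bck{\PSI_a}_{\G^*+\Y})]-\Erw[\Lambda(\bck{\PSI_a}_{\G^*})]\leq I(\SIGMA^*_{\partial a};\Y\mid\G^*).
\end{equation}
Indeed, the difference is the mutual information, given $\G^*$, between $\Y$ and the output of a fresh copy of $a$. A \emph{pin} on a tuple $B$ is the constraint with weight function $\prod_{x\in B}(1+s_x\sigma_x)$, where the signs $s_x$ are uniform. It reveals $\SIGMA^*_B$, so for pins the second inequality in~\eqref{eqInfo} is an equality.

\begin{lemma}\label{Lemma_var}
Under {\bf SGN} we have $\Var(\ln Z(\G^*))\leq C_k|\lambda|$, where $C_k=\sup_{0<z\leq2^k}z\ln^2z$.
\end{lemma}
\begin{proof}
The Poincar\'e inequality~\cite[Chapter~18]{LP} states that a square-integrable function $f$ of a Poisson process $\xi$ with intensity $m$ satisfies $\Var f(\xi)\leq\int\Erw[(f(\xi+\delta_y)-f(\xi))^2]\dd m(y)$. Given $\SIGMA^*$, the graph $\G^*$ is a Poisson process. By {\bf SGN} the conditional law of $Z(\G^*)$ does not depend on $\SIGMA^*$. Hence,
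\[
\Var(\ln Z(\G^*))\leq\sum_a\lambda_a\Erw\big[\PSI_a(\SIGMA^*_{\partial a})\ln^2\bck{\PSI_a}_{\G^*}\big]=\sum_a\lambda_a\Erw\big[\bck{\PSI_a}_{\G^*}\ln^2\bck{\PSI_a}_{\G^*}\big]\leq C_k|\lambda|.\qedhere
\]
\end{proof}

\section{The variational formula}

\noindent
In this section we prove Theorems~\ref{Thm_main} and~\ref{Thm_best} and Corollary~\ref{Cor_thr}. We assume {\bf SGN} throughout.

\subsection{Overview}
The proof removes the variables one at a time. Let $U\subset V$ and $\pi\in\cP_+^U$. \emph{Eliminating} $U$ yields the following design $\lambda^\pi$ on $V\setminus U$. Every constraint keeps its intensity. To sample its new weight function, draw $\PSI_a$ and replace each argument $x\in U$ by a fresh independent sample from $\pi_x$. The new priors satisfy {\bf SGN}. If $U=V$, then all arities are zero, and~\eqref{eqDeriv} shows that $F(\lambda^\pi)$ is the energy of $\pi$.

We will show that eliminating a single variable $x$ increases $F$ by at most $\cS(\pi_x)$, up to a small error. This yields the lower bound on $F$. The bound is tight for a suitable $\pi_x$ if the distribution of the messages that arrive at $x$ is concentrated. For the upper bound we show that concentration holds at a partial elimination that maximizes a penalized free energy. Such a maximizer must then have eliminated almost all variables.

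Call $\lambda$ \emph{$(\Delta,\zeta)$-tame} if
\[
|V|\leq n,\qquad|\lambda|\leq\Delta n,\qquad\lambda_x\leq\Delta\quad\text{and}\quad\sum_{y\neq x}\lambda_{xy}^2\leq\zeta^2\quad\text{for all }x\in V.
\]
Fix $\Delta\geq1$, let $K=1+k(\Delta+1)$ and fix $0<\varepsilon\leq1/K$.

\begin{proposition}\label{Prop_lower}
If $\zeta=\zeta(k,\Delta,\varepsilon)>0$ is small enough, then every $(\Delta,\zeta)$-tame design satisfies $F(\lambda)\geq\cB(\lambda)-K\varepsilon n$.
\end{proposition}

\begin{proposition}\label{Prop_upper}
If $\zeta=\zeta(k,\Delta,\varepsilon)>0$ is small enough, then every $(\Delta,\zeta)$-tame design satisfies $F(\lambda)\leq\cB(\lambda)+(K^2+3)\varepsilon n$.
\end{proposition}

Both proofs use a small perturbation. Let $\omega$ be the design that contains a pin of intensity one on each variable, and a pin of intensity $\lambda_a$ on $\partial a$ for each constraint $a$ of $\lambda$. Then $|\omega|\leq(\Delta+1)n$. Call a design $\gamma$ \emph{admissible} if
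\[
\gamma=(\lambda+\rho\omega)^\pi\qquad\text{with $\lambda$ tame, $\rho\in[\varepsilon,1]$, $U\subset V$ and $\pi\in\cP_+^U$.}
\]
Every variable of an admissible design satisfies $\varepsilon\leq\gamma_x\leq2\Delta+1$ and $\sum_y\gamma_{xy}^2\leq4\zeta^2$.

\emph{In Sections~\ref{Sec_pin}--\ref{Sec_upper} the constants in $O(\,\cdot\,)$ depend only on $k,\Delta,\varepsilon$. The symbol $o(\,\cdot\,)$ there refers to the limit $\zeta\to0$, uniformly in $n$ and in the admissible design.}

\subsection{A single spin}
For finite even measures $\kappa,\kappa'$ on $[-1,1]$ define
\[
\varphi_\kappa(t)=\int(1-\chi_t)\dd\kappa\geq0,\qquad Q(\kappa,\kappa')=\iint\Lambda(1+\theta\theta')\dd\kappa(\theta)\dd\kappa'(\theta'),\qquad\cV(\kappa)=\Erw\,\Lambda\Big(\frac12\sum_{s=\pm1}\prod_i(1+s\THETA_i)\Big),
\]
where $(\THETA_i)$ is a Poisson process with intensity $\kappa$. We extend $Q$ bilinearly to signed measures. Integrals against $w$ range over $t\geq0$.

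The following lemma diagonalizes these functionals. Fourier transforms of log-likelihood densities are standard in coding theory~\cite{RU}, and the positivity of $Q$ is known as well~\cite{KYMP}.

\begin{lemma}\label{Lemma_spin}
We have $\int w=\ln2$ and
\begin{equation}\label{eqQV}
Q(\kappa,\kappa')=\int\varphi_\kappa\varphi_{\kappa'}\,w,\qquad\cV(\kappa)=\int(\varphi_\kappa-1+\mathrm e^{-\varphi_\kappa})\,w.
\end{equation}
For every $\kappa$ there is $\Pi(\kappa)\in\cP_+$ with transform $\mathrm e^{-\varphi_\kappa}$. Moreover,
\begin{equation}\label{eqLeg}
\cV(\kappa)-Q(\kappa,\pi)+\cS(\pi)\geq0\qquad\text{for all }\pi\in\cP_+,
\end{equation}
with equality for $\pi=\Pi(\kappa)$.
\end{lemma}
\begin{proof}
The function $g(u)=h(\tanh u)\cosh u=\cosh u\,\ln(2\cosh u)-u\sinh u$ is bounded and satisfies $g-g''=1/\cosh u$. The Fourier representation of the hyperbolic secant reads $1/\cosh u=\int\cos(tu)(1+t^2)w(t)\dd t$. Hence, $\int\cos(tu)w(t)\dd t$ is another bounded solution of the same equation, and the two solutions coincide. Thus,
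\begin{equation}\label{eqh}
h(\theta)=\int\chi_t(\theta)w(t)\dd t.
\end{equation}
Setting $\theta=0$ gives $\int w=\ln2$.

Let $\THETA_1,\ldots,\THETA_N$ be independent with even distributions $\pi_1,\ldots,\pi_N$. Define $z\geq0$ and $\theta$ by $\prod_i(1+s\THETA_i)=z(1+s\theta)$ for $s=\pm1$, with $\theta=0$ if $z=0$. Then $\Erw z=1$ and $z\sqrt{1-\theta^2}=\prod_i(1-\THETA_i^2)^{1/2}$. Whenever this product is positive, $\artanh\theta=\sum_i\artanh\THETA_i$. Since the $\pi_i$ are even, it follows that
\begin{equation}\label{eqMult}
\Erw[z\chi_t(\theta)]=\prod_i\hat\pi_i(t).
\end{equation}
Furthermore, $\frac12\sum_s\Lambda(z(1+s\theta))=\Lambda(z)+z(\ln2-h(\theta))$. The expectation of the left hand side is $\sum_i\Erw\Lambda(1+\THETA_i)=\sum_i(\ln2-\Erw h(\THETA_i))$. Therefore, \eqref{eqh} and~\eqref{eqMult} yield
\[
\Erw\Lambda(z)=\int\Big(\sum_i(1-\hat\pi_i)-1+\prod_i\hat\pi_i\Big)w.
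\]
For $N=2$ we have $z=1+\THETA_1\THETA_2$, which gives the formula for $Q$. For Poisson $N$ we obtain the formula for $\cV$. In the latter case let $\Pi(\kappa)$ be the law of $\theta$ under the measure tilted by $z$. It is even, and by~\eqref{eqMult} its transform is $\mathrm e^{-\varphi_\kappa}$.

Finally, the left hand side of~\eqref{eqLeg} equals $\int(\mathrm e^{-\varphi_\kappa}+\hat\pi\varphi_\kappa-\hat\pi+\Lambda(\hat\pi))w$. As a function of $\hat\pi\geq0$ the integrand has minimum zero, attained at $\hat\pi=\mathrm e^{-\varphi_\kappa}$.
\end{proof}

The set $\cP_+$ is convex and weakly compact. The function $\cS$ is convex and continuous, takes values in $[0,\ln2]$ and vanishes only at $\delta_0$. For $b\in[0,1]$ let $\beta_b=\frac12(\delta_b+\delta_{-b})$. Observe that $\beta_1\in\cP_+$.

\begin{lemma}\label{Lemma_crude}
If $\pi_x=\beta_1$ for all $x\in U$, then both $F(\lambda^\pi)-F(\lambda)$ and $\cB(\lambda^\pi)-\cB(\lambda)$ lie in $[0,|U|\ln2]$.
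\end{lemma}
\begin{proof}
For $s\in\{\pm1\}^U$ let $Z_s$ be the average weight in $\G$ of the assignments with $\sigma_U=s$. By {\bf SGN} we have $\Erw\Lambda(Z_s)=F(\lambda^\pi)$. Further, $Z$ is the average of the $Z_s$, and $Z_s\leq2^{|U|}Z$. Hence, the average of the $\Lambda(Z_s)$ lies between $\Lambda(Z)$ and $\Lambda(Z)+Z|U|\ln2$. This proves the first assertion. By Jensen's inequality, replacing any $\pi_x$ by $\beta_1$ does not decrease the energy. Since $0\leq\cS\leq\ln2$, the second assertion follows.
\end{proof}

\subsection{Pinning}\label{Sec_pin}
We need a single set of pins that decorrelates the neighborhoods of all variables at once. The following variant of the pinning lemmas from~\cite{CKPZ,Andrea,RT} provides it.

\begin{lemma}\label{Lemma_pin}
Let $\SIGMA\in\Omega^V$ be random and let $R$ be any random variable. Let $P\subset V$ contain each variable independently with probability $q\in(0,1)$. Let $A,A'\subset V$ be identically distributed random sets of size at most $k$. Assume that $(\SIGMA,R),P,A,A'$ are independent. Then for every set $B$ of size at most $k$,
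\[
I(\SIGMA_B;\SIGMA_A\mid R,\SIGMA_P)\leq k\ln|\Omega|\,\sqrt{q^{-k}\,\pr[A\cap A'\neq\emptyset]}.
\]
\end{lemma}
\begin{proof}
For a fixed set $P$ let $g(P)=H(\SIGMA_B\mid R,\SIGMA_P)\in[0,k\ln|\Omega|]$. The mutual information equals $\Erw g(P)-\Erw g(P\cup A)$. The law of $P\cup A$ has density $\Erw_A[q^{-|A|}\boldsymbol1\{A\subset P\}]$ with respect to the law of $P$. The variance of this density is $\Erw[q^{-|A\cap A'|}]-1\leq q^{-k}\pr[A\cap A'\neq\emptyset]$. Now apply Cauchy-Schwarz.
\end{proof}

Incidentally, let $A$ be a uniformly random singleton and $q=T/n$. Then the average pairwise mutual information is at most $\ln|\Omega|/\sqrt T$. Thus, as suspected in~\cite{CKPZ}, the pinning density in Lemma~3.5 of that paper need not be random.

Let $x$ be a variable of an admissible design $\gamma$. A \emph{link} of $x$ is the random set $\partial a\setminus\{x\}$, where $a\ni x$ is chosen with probability $\gamma_a/\gamma_x$. Two independent links intersect with probability at most $\sum_y\gamma_{xy}^2/\gamma_x^2=O(\zeta^2)$. The unary pins reveal each variable independently with probability $1-\mathrm e^{-\rho}$. Hence, Lemma~\ref{Lemma_pin} and the chain rule show that for independent links $A_1,\ldots,A_N$ and $|B|\leq k$,
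\begin{equation}\label{eqPin}
I(\SIGMA^*_B;\SIGMA^*_{A_1},\ldots,\SIGMA^*_{A_N}\mid\G')=O(N\zeta).
\end{equation}
Here $\G'$ consists of the unary pins on the variables other than $x$ together with any further independently generated constraints.

\subsection{Eliminating a variable}
Let $\gamma$ be admissible and let $\G^*$ be its factor graph. Obtain $\G^*_x$ by deleting all constraints that contain $x$. For a constraint $a\ni x$ with weight function $\psi$, write the argument $x$ first and define $z\geq0$ and $\theta\in[-1,1]$ by
\begin{equation}\label{eqMsg}
\bck{\psi(s,\sigma_{\partial a\setminus x})}_{\G^*_x}=z(1+s\theta)\qquad(s=\pm1).
\end{equation}
Define a random measure $\kappa_x$ on $[-1,1]$ by
\[
\int f\,\dd\kappa_x=\sum_{a\ni x}\gamma_a\Erw[zf(\theta)\mid\G^*_x],
\]
where $\psi$ is drawn from $p_a$. This measure has total mass $\gamma_x$, and it is even by {\bf SGN}. Write $\gamma^{x\to\pi}$ for the design obtained by eliminating $x$ with the distribution $\pi$.

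\begin{lemma}\label{Lemma_elim}
Uniformly in $x$ and $\pi\in\cP_+$, we have $F(\gamma)-F(\gamma^{x\to\pi})=\Erw[\cV(\kappa_x)-Q(\kappa_x,\pi)]+o(1)$.
\end{lemma}
\begin{proof}
Let $N=\mathrm{Po}(\gamma_x)$. Independently of $\G^*_x$, draw constraints $a_1,\ldots,a_N\ni x$ with probabilities $\gamma_a/\gamma_x$, and let $A_i$ be their links. Draw $\PSI_i$ from $p_{a_i}$ and $\THETA_i'$ from $\pi$. As in~\eqref{eqDeriv},
\begin{align}
F(\gamma)-\Erw\ln Z(\G^*_x)&=\Erw\,\Lambda\bigg(\Big\langle\frac12\sum_{s=\pm1}\prod_{i\leq N}\PSI_i(s,\sigma_{A_i})\Big\rangle_{\G^*_x}\bigg),\label{eqE1}\\
F(\gamma^{x\to\pi})-\Erw\ln Z(\G^*_x)&=\Erw\,\Lambda\bigg(\Big\langle\prod_{i\leq N}\PSI_i(\THETA'_i,\sigma_{A_i})\Big\rangle_{\G^*_x}\bigg).\label{eqE2}
\end{align}

Consider the Kullback-Leibler divergence of the posterior law of $(\sigma_{A_1},\ldots,\sigma_{A_N})$ from the product of its $N$ marginals. By~\eqref{eqPin}, its expectation given $N$ is
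\[
\sum_{i\leq N}I(\SIGMA^*_{A_i};\SIGMA^*_{A_1},\ldots,\SIGMA^*_{A_{i-1}}\mid\G^*_x)=O(N^2\zeta).
\]
For bounded $N$, Pinsker's inequality and the uniform continuity of $\Lambda$ on $[0,2^{kN}]$ allow us to replace the posterior law by this product at a cost of $o(1)$. Under either law the expectations in~\eqref{eqE1} and~\eqref{eqE2} lie in $[0,kN]$ given $N$, and $N$ is Poisson with bounded mean. Hence, the replacement costs $o(1)$ overall.

Define $z_i,\theta_i$ from $\PSI_i$ via~\eqref{eqMsg}. After the replacement, the arguments of $\Lambda$ become
\[
\prod_iz_i\cdot\frac12\sum_s\prod_i(1+s\theta_i)\qquad\text{and}\qquad\prod_iz_i(1+\theta_i\THETA_i').
\]
Given $\G^*_x$ and $N$, the pairs $(z_i,\theta_i)$ are independent and satisfy $\Erw[z_i(1+s\theta_i)]=1$. Under the measure tilted by $\prod_iz_i$, the $\theta_i$ form a Poisson process with intensity $\kappa_x$. Thus, the two expectations equal
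\[
\Erw\sum_i\Lambda(z_i)+\Erw\,\cV(\kappa_x)\qquad\text{and}\qquad\Erw\sum_i\Lambda(z_i)+\Erw\,Q(\kappa_x,\pi),
\]
respectively. Subtracting proves the lemma.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Proposition~\ref{Prop_lower}]
Fix $\pi\in\cP_+^V$ and eliminate the variables of $\gamma=\lambda+\varepsilon\omega$ in any order. All intermediate designs are admissible. Hence, Lemma~\ref{Lemma_elim}, \eqref{eqLeg} and~\eqref{eqDeriv} yield
\[
F(\gamma)\geq F(\gamma^\pi)-\sum_x\cS(\pi_x)-o(n)\geq\cB(\lambda,\pi)-o(n).
\]
Further, $F(\lambda)\geq F(\gamma)-k\varepsilon|\omega|\geq F(\gamma)-(K-1)\varepsilon n$ by~\eqref{eqDeriv}.
\end{proof}

\subsection{The upper bound}\label{Sec_upper}
For $U\subset V$, $\pi\in\cP_+^U$ and $\rho\geq0$ let
\[
\Phi(U,\pi,\rho)=F((\lambda+\rho\omega)^\pi)-\sum_{x\in U}\cS(\pi_x)+\varepsilon|U|-\frac n\varepsilon(\rho-\varepsilon)^2.
\]
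By~\eqref{eqDeriv} this function is bounded above and attains its maximum in $\rho$. For the rest of this section fix $(U,\pi,\rho)$ such that $\rho$ maximizes $\Phi(U,\pi,\,\cdot\,)$ and
\begin{equation}\label{eqMax}
\Phi(U,\pi,\rho)>\sup\Phi-\varepsilon/2.
\end{equation}
Let $\gamma=(\lambda+\rho\omega)^\pi$ and let $\G^*$ be its factor graph. The idea of extracting regularity from a penalized maximum comes from the theory of viscosity solutions; cf.~\cite{DM}. Here it shows that a small amount of additional information has little effect on the local posteriors.

\begin{lemma}\label{Lemma_stable}
We have $\varepsilon\leq\rho\leq K\varepsilon$, so $\gamma$ is admissible. If $\Y$ consists of further constraints generated independently from the same ground truth, then for all $u>0$,
\[
\sum_a\gamma_aI(\SIGMA^*_{\partial a};\Y\mid\G^*)\leq\frac{8nu}\varepsilon+\frac2uI(\SIGMA^*;\Y\mid\G^*).
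\]
\end{lemma}
\begin{proof}
Let $f(r)=F((\lambda+r\omega)^\pi)$. By~\eqref{eqDeriv} and~\eqref{eqInfo}, $f$ is convex and $0\leq f'\leq k|\omega|$. The maximum in $\rho$ is interior, so $f'(\rho)=2n(\rho-\varepsilon)/\varepsilon$. This gives the bounds on $\rho$. Convexity and maximality also yield
\[
uf'(\rho)+uf'(\rho+u)\leq f(\rho+2u)-f(\rho)\leq2uf'(\rho)+4nu^2/\varepsilon.
\]

Let $(\boldsymbol P_v)_{v\geq0}$ be an increasing family of additional constraints generated from the designs $v\omega^\pi$. Up to an independent constant factor, each constraint $a$ of $\omega^\pi$ is a pin on its remaining variables $\partial a$. Hence, for $v\leq u$,
\[
\sum_a\omega_aI(\SIGMA^*_{\partial a};\boldsymbol P_v\mid\G^*)=f'(\rho+v)-f'(\rho)\leq4nu/\varepsilon.
\]
Differentiating the Poisson probabilities and applying the chain rule, we also obtain
\[
\int_0^u\sum_a\omega_aI(\SIGMA^*_{\partial a};\Y\mid\G^*,\boldsymbol P_v)\,\dd v=I(\boldsymbol P_u;\Y\mid\G^*)\leq I(\SIGMA^*;\Y\mid\G^*).
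\]
Now $I(\SIGMA^*_{\partial a};\Y\mid\G^*)\leq I(\SIGMA^*_{\partial a};\boldsymbol P_v\mid\G^*)+I(\SIGMA^*_{\partial a};\Y\mid\G^*,\boldsymbol P_v)$. Sum this inequality with weights $\omega_a$ and average over $v\in[0,u]$. The assertion follows because every tuple has at most $1+\rho\leq2$ times as much intensity under $\gamma$ as under $\omega^\pi$.
\end{proof}

Next we show that $\kappa_x$ is close to its mean $\bar\kappa_x$ for most $x$. Since the links of $x$ may involve only a bounded number of variables, results on global overlaps such as~\cite{BP} do not apply. Instead we argue, in the manner of Aizenman and Wehr~\cite{AW}, that fluctuations of the $\kappa_x$ would give a perturbed free energy too large a variance.

\begin{lemma}\label{Lemma_conc}
For every $b\in[0,1]$ we have $\sum_{x\notin U}\Erw|Q(\kappa_x-\bar\kappa_x,\beta_b)|=o(n)$.
\end{lemma}
\begin{proof}
For $a\ni x$ obtain a \emph{test constraint} by substituting a sample from $\beta_b$ for the argument $x$ of $\PSI_a$. Call its weight function $\PSI_{a,x}$, and let
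\[
X_x^b(G)=\sum_{a\ni x}\gamma_a\Erw\,\Lambda(\bck{\PSI_{a,x}}_G).
\]
By~\eqref{eqMsg} we have $Q(\kappa_x,\beta_b)=X_x^b(\G^*_x)-X_x^0(\G^*_x)$.

The constraints at $x$ depend on the ground truth only through $\SIGMA^*_x$ and the spins of $\mathrm{Po}(\gamma_x)$ links. Moreover, $\SIGMA^*_x$ is independent of $\G_x^*$ and the other spins. Thus, \eqref{eqPin} gives $I(\SIGMA^*_{\partial a\setminus x};\G^*\mid\G^*_x)=O(\zeta)$. By Pinsker's inequality, $\Erw|X_x^b(\G^*)-X_x^b(\G^*_x)|=o(1)$. It therefore suffices to show for every $b$ that
\begin{equation}\label{eqGoal}
\sum_{x\notin U}\Erw|X_x-\Erw X_x|=o(n),\qquad\text{where }X_x=X_x^b(\G^*).
\end{equation}

Fix $T\geq2$ and let $\alpha=T^{-3/2}$. For each $x\notin U$ generate from $\SIGMA^*$ an independent batch $\Y_x$ of test constraints, with intensity $T\gamma_a$ for each $a\ni x$. For $R\subset V\setminus U$ put $\Y_R=(\Y_x)_{x\in R}$ and
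\[
L(R)=\Erw[\ln Z(\G^*+\Y_R)\mid\G^*]-\ln Z(\G^*).
\]
Lemma~\ref{Lemma_var} shows that $\Var L(R)=O(n+T|R|)$ for each fixed $R$.

Now let $R$ contain each $x\notin U$ independently with probability $\alpha$, and let
\[
D_x=\Erw_R[L(R\cup\{x\})-L(R\setminus\{x\})].
\]
This is a function of $\G^*$. Apply Bessel's inequality to the map $R\mapsto L(R)-\Erw_{\G^*}L(R)$ and the orthonormal functions $(\boldsymbol1\{x\in R\}-\alpha)/\sqrt{\alpha(1-\alpha)}$. We get
\[
\alpha(1-\alpha)\sum_{x\notin U}\Var D_x\leq\Erw_R\Var L(R)=O(n).
\]
Hence, by Cauchy-Schwarz,
\begin{equation}\label{eqC1}
\sum_{x\notin U}\Erw|D_x-\Erw D_x|/T=O(nT^{-1/4}).
\end{equation}

It remains to compare $D_x/T$ with $X_x$. Let $\Y_{x,t}$ be the batch $\Y_x$ thinned to the intensities $t\gamma_a$. Differentiating as in~\eqref{eqDeriv}, we find
\[
D_x=\int_0^T\Erw\big[X_x^b(\G^*+\Y_{R\setminus\{x\}}+\Y_{x,t})\mid\G^*\big]\dd t.
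\]
Thus, $D_x/T\geq X_x$ by Jensen's inequality. Furthermore, \eqref{eqInfo}, the chain rule and~\eqref{eqPin} give
\[
\Erw[D_x/T-X_x]\leq\sum_{a\ni x}\gamma_a\Erw_RI(\SIGMA^*_{\partial a};\Y_{R\cup\{x\}}\mid\G^*)\leq\sum_{a\ni x}\gamma_a\Erw_RI(\SIGMA^*_{\partial a};\Y_R\mid\G^*)+O(T\zeta).
\]
The expected number of constraints in $\Y_R$ is $O(\alpha Tn)$, and each involves at most $k$ spins. Hence, $\Erw_RI(\SIGMA^*;\Y_R\mid\G^*)=O(nT^{-1/2})$. Summing over $x$ and applying Lemma~\ref{Lemma_stable} with $u=T^{-1/4}$, we obtain
\begin{equation}\label{eqC2}
\sum_{x\notin U}\Erw|D_x/T-X_x|=O(nT^{-1/4}+nT\zeta).
\end{equation}
With $T=\zeta^{-4/5}$, the bounds~\eqref{eqC1} and~\eqref{eqC2} imply~\eqref{eqGoal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_upper}]
For $x\notin U$ let $\pi_x'=\Pi(\bar\kappa_x)$ and
\[
g_x=F(\gamma)-F(\gamma^{x\to\pi_x'})+\cS(\pi_x').
\]
By Lemma~\ref{Lemma_elim} and the case of equality in~\eqref{eqLeg}, we have $g_x=\Erw\cV(\kappa_x)-\cV(\bar\kappa_x)+o(1)$. The second derivative of $\varphi\mapsto\mathrm e^{-\varphi}$ is at most one on $[0,\infty)$. Therefore, \eqref{eqQV} yields
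\[
\Erw\cV(\kappa_x)-\cV(\bar\kappa_x)\leq\frac12\Erw\,Q(\kappa_x-\bar\kappa_x,\kappa_x-\bar\kappa_x)\leq\gamma_x\,\Erw\sup_{b\in[0,1]}|Q(\kappa_x-\bar\kappa_x,\beta_b)|.
\]
Since $\Lambda$ is uniformly continuous on $[0,2]$, the supremum is approximated to any accuracy by a maximum over a fixed finite set of values $b$. Hence, Lemma~\ref{Lemma_conc} shows that $\sum_{x\notin U}g_x\leq o(n)$.

Suppose that $|V\setminus U|>\varepsilon n$. If $\zeta$ is small enough, then some $x\notin U$ has $g_x\leq\varepsilon/2$. Eliminating this $x$ with $\pi'_x$ increases $\Phi$ by $\varepsilon-g_x\geq\varepsilon/2$, in contradiction to~\eqref{eqMax}.

Thus, $|V\setminus U|\leq\varepsilon n$. Extend $\pi$ to $\tilde\pi\in\cP_+^V$ by assigning $\beta_1$ to the remaining variables. Lemma~\ref{Lemma_crude} and~\eqref{eqDeriv} give
\[
F(\gamma)\leq F((\lambda+\rho\omega)^{\tilde\pi})\leq F(\lambda^{\tilde\pi})+K^2\varepsilon n.
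\]
Since $F(\lambda+\varepsilon\omega)$ is the value of $\Phi$ at $U=\emptyset$ and $\rho=\varepsilon$, we conclude that
\[
F(\lambda)\leq F(\lambda+\varepsilon\omega)\leq\Phi(U,\pi,\rho)+\varepsilon/2\leq\cB(\lambda,\tilde\pi)+(K^2+3)\varepsilon n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{Thm_main} and~\ref{Thm_best}}
From here on, asymptotic notation again refers to $n\to\infty$.

\begin{proof}[Proof of Theorem~\ref{Thm_main}]
Suppose that $|\lambda|\leq Cn$. Fix $\Delta\geq\max\{C,1\}$, then $\varepsilon$, and then $\zeta$ as in Propositions~\ref{Prop_lower} and~\ref{Prop_upper}. The set $U_1=\{x:\lambda_x>\Delta\}$ has size at most $kCn/\Delta$. Outside $U_1$ we have $\lambda_{xy}\leq\Delta\min\{\lambda_{xy},1\}$. Hence, by {\bf SPR} the set
\[
U_2=\Big\{x\notin U_1:\sum_{y\notin U_1\cup\{x\}}\lambda_{xy}^2>\zeta^2\Big\}
\]
has size $o(n)$. Eliminating $U_1\cup U_2$ with $\beta_1$ leaves a $(\Delta,\zeta)$-tame design. Thus, Lemma~\ref{Lemma_crude} and the two propositions give
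\[
\limsup_{n\to\infty}|F(\lambda)-\cB(\lambda)|/n\leq kC/\Delta+(K^2+3)\varepsilon.
\]
Let $\varepsilon\to0$ and then $\Delta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_best}]
Let $M$ be the supremum in~\eqref{eqUnif}. Choosing all $\pi_x$ equal shows that $\cB(\lambda)\geq M$ and $\cB(\bar\lambda)\geq M$. Conversely, given $(\pi_x)$ let $\bar\pi=\frac1n\sum_x\pi_x$. Sampling $k$ variables with or without replacement makes a difference of $O(1/n)$ in total variation. Hence, the energy of $(\pi_x)$ under $\bar\lambda$ is $\sum_a\lambda_ae_{p_a}(\bar\pi)+O(1)$. As $\sum_x\cS(\pi_x)\geq n\cS(\bar\pi)$ by convexity, we get $\cB(\bar\lambda)=M+O(1)$.

The design $\bar\lambda$ is spread because $\bar\lambda_{xy}=O(1/n)$. Therefore, Theorem~\ref{Thm_main} yields $F(\lambda)\geq M+o(n)=F(\bar\lambda)+o(n)$. Finally, the sum in~\eqref{eqIF} is the same for $\lambda$ and $\bar\lambda$.
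\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_thr}]
By~\eqref{eqUnif}, $\lim F/n>0$ if and only if $\frac dke_p(\pi)>\cS(\pi)$ for some $\pi\in\cP_+$. By continuity we may take $\pi\neq\delta_0$, which gives the formula. Convexity follows because $e_p(\pi)$ is linear in $p$.
\end{proof}

\section{Applications}

\noindent
We now derive the results of the introduction, prove Theorem~\ref{Thm_large} and treat two further models.

\subsection{Proof of Theorem~\ref{Thm_opt}}
A check of size $j$ has weight function $1+J(1-2\eta)\sigma_1\cdots\sigma_j$, where $J$ is a uniform sign. This prior satisfies {\bf SGN}, and $\Erw\Lambda(\PSI(1,\ldots,1))=\ln2-h(1-2\eta)$. Expanding $\Lambda$ gives
\begin{equation}\label{eqSeries}
\Erw\,\Lambda(\PSI_a(\THETA_{\partial a}))=\sum_{l\geq1}\frac{(1-2\eta)^{2l}}{2l(2l-1)}\prod_{x\in\partial a}\Erw[\THETA_x^{2l}].
\end{equation}
Write $e_j(\pi)$ for the value of~\eqref{eqSeries} when $|\partial a|=j$ and all $\THETA_x$ have distribution $\pi$. Let
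\[
\cF=\max_{\pi\in\cP_+}\Big\{\frac dke_k(\pi)-\cS(\pi)\Big\}=\frac dk(\ln2-h(1-2\eta))-\cI(k,d,\eta).
\]
The first assertion follows from~\eqref{eqIF} and~\eqref{eqUnif}. By~\eqref{eqSeries}, $e_j(\pi)$ is convex and non-increasing in $j$. Thus, if the average size is at most $k$, then $\sum_a\lambda_ae_{|\partial a|}(\pi)\geq\frac{dn}ke_k(\pi)$. Hence, $\cB(\lambda)\geq n\cF$, and Theorem~\ref{Thm_main} gives the second assertion.\qed

\subsection{Proof of Theorem~\ref{Thm_univ}}
Applying the inequality of arithmetic and geometric means to each term of~\eqref{eqSeries}, we obtain
\begin{equation}\label{eqAMGM}
\Erw\,\Lambda(\PSI_a(\THETA_{\partial a}))\leq\frac1k\sum_{x\in\partial a}e_k(\pi_x).
\end{equation}
Consequently, $\cB(\lambda,\pi)\leq\sum_x(\frac{d_x}ke_k(\pi_x)-\cS(\pi_x))$, and so
\begin{equation}\label{eqSand}
n\cF\leq\cB(\lambda)\leq n\cF+\sum_x|d_x-d|.
\end{equation}
The first assertion follows from Theorem~\ref{Thm_main}.

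For the converse assume that $\cF>0$ and let $\pi$ attain the maximum. Let $c$ be the law of $(1-2\eta)\THETA_1\cdots\THETA_{k-1}$, with the $\THETA_i$ drawn from $\pi$. Then $c\neq\delta_0$. By Lemma~\ref{Lemma_spin} the function
\[
g(s)=\cV(sc)-sQ(c,\pi)+\cS(\pi)\qquad(s\geq0)
\]
is non-negative and strictly convex.

For $u\in(0,1)$ let $\pi_x=(1-u)\pi+u\Pi(d_xc)$. By multilinearity, the energy of this family is
\[
\frac{dn}ke_k(\pi)+u\sum_xd_xQ(c,\Pi(d_xc)-\pi)+O(u^2n).
\]
The convexity of $\cS$ and the case of equality in~\eqref{eqLeg} therefore give
\begin{equation}\label{eqGain}
\cB(\lambda)\geq n\cF+u\sum_xg(d_x)-O(u^2n).
\end{equation}
For the uniform design, \eqref{eqSand} and~\eqref{eqGain} with $u\to0$ show that $g(d)=0$. Now suppose that $I(\nu_n)/n\to\cI(k,d,\eta)$. Then $\cB(\lambda)=n\cF+o(n)$, and~\eqref{eqGain} implies $\sum_xg(d_x)=o(n)$. By strict convexity, for each $\varepsilon>0$ the ratio $g(s)/|s-d|$ is bounded away from zero on $|s-d|\geq\varepsilon$. Hence, $\sum_x|d_x-d|=o(n)$.\qed

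\begin{proof}[Proof of Corollary~\ref{Cor_rank}]
The uniform distribution on the edges of $H_n$ satisfies $d_x=d$, $\max\lambda_{xy}=o(1)$ and $\sum_y\lambda_{xy}=(k-1)d$. Thus, it is spread. By Theorem~\ref{Thm_univ} with $\eta=0$, its expected rank agrees up to $o(n)$ with that of uniformly random rows, whose limit is the stated expression~\cite{CEGHR,CFP}. Adding or changing a row alters the rank by at most one. This allows us to fix the number of rows, and it yields concentration via Azuma's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm_large}}
(1) We use the continuous greedy argument from submodular optimization~\cite{CCPV}. Let $\G_t^*$ be generated from $t\bar\lambda$ and let $g(t)=I(t\bar\lambda)$. Let $Y_a$ be the output of a fresh copy of $a$, and let $\G^*$ be generated from $\lambda$ with the same ground truth. The law of $(\SIGMA^*,\G_t^*)$ is invariant under permutations of $V$, and all outputs are independent given $\SIGMA^*$. Hence,
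\[
g'(t)=\sum_a\bar\lambda_aI(\SIGMA^*;Y_a\mid\G_t^*)=\sum_a\lambda_aI(\SIGMA^*;Y_a\mid\G_t^*)\geq I(\SIGMA^*;\G^*\mid\G_t^*)\geq I(\lambda)-g(t).
\]
Since $g(0)=0$, we get $g(1)\geq(1-1/\mathrm e)I(\lambda)$.

(2) Let $\FF$ be a finite field and $\Omega=(\FF^D)^{\otimes r}$. For $u\in\FF^D$ and $\sigma\in\Omega$ let $u\cdot_i\sigma$ be the contraction of $u$ with the $i$th factor of $\sigma$. Suppose that for each $i$ we learn $u\cdot_i\sigma$ for vectors $u$ that span a space of dimension $s_i$. The common kernel of these maps is the tensor product of the $r$ annihilators. Hence, the linear forms that we learn span a space of dimension
\begin{equation}\label{eqDim}
D^r-\prod_{i=1}^r(D-s_i).
\end{equation}

A unary constraint of type $i$ reveals a uniformly random $u$ and $u\cdot_i\sigma_x$. Split $V$ into $r$ equal parts, and give each variable in part $i$ constraints of type $i$ with intensity $D$. The span of $\mathrm{Po}(D)$ random vectors has expected dimension $D-o(D)$. Thus, $I(\lambda)/(n\ln|\Omega|)\to1$ as $D\to\infty$. Under $\bar\lambda$ the numbers $s_i$ at a variable are independent with $\Erw s_i\leq D/r$. Therefore, \eqref{eqDim} gives $I(\bar\lambda)\leq(1-(1-1/r)^r)n\ln|\Omega|$. It remains to choose $r$ and $D$ large.

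(3) Let $r=4$. A constraint from $p_i$ on $(x,y)$ reveals independent uniformly random non-zero vectors $u,u'$ and $u\cdot_i\sigma_x+u'\cdot_i\sigma_y$. In the null model the last value is uniform. Each constraint consists of $D^3$ linear equations, and $F/\ln|\FF|$ is the expected number of equations minus the expected rank.

Consider the mixture at $d=1.85D$. The expected number of equations is $0.925D^4n$. The rank is at most the sum of the dimensions~\eqref{eqDim} over all variables. As in (2), this sum has expectation at most $(1-(1-1.85/4)^4)D^4n<0.917D^4n$. Hence, the threshold of the mixture is at most $1.85D$.

Now consider a single $p_i$ at $d=1.9D$. The system consists of $D^3$ copies of a matrix with one row per constraint, carrying $u$ in block $x$ and $u'$ in block $y$. We show that its left kernel has expected dimension $o(n)$ if $D$ and then $|\FF|$ are large. This gives $\dinf(p_i)\geq1.9D$.

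View the constraints as the edges of a multigraph. The number of edges inside a set of $v$ vertices is Poisson with mean at most $0.95Dv^2/n$. For $D\geq100$ the Chernoff bound shows that it exceeds $(D-1)v$ with probability at most $(v/(\mathrm en))^{cDv}$, where $c>0$ is an absolute constant. Let $\mathcal E$ be the event that no vertex set has such an excess. For large $D$ the union bound gives $\pr[\mathcal E]=1-o(1)$.

Suppose that the support of a vector in the left kernel consists of $s\geq1$ edges on $v$ vertices. Each of these vertices lies in at least two of the edges, so $v\leq s$. On $\mathcal E$ we also have $s\leq(D-1)v$. Given the multigraph, the expected number of kernel vectors with this support is then at most
\[
|\FF|^s(|\FF|^D-1)^{-v}\leq(2|\FF|^{-1/D})^s.
\]
The expected number of such supports with $s$ edges is at most $\sum_{v\leq s}\binom nv(Dv^2/n)^s/s!\leq s(\mathrm e^2D)^s$. Thus, for large $|\FF|$ the expected size of the left kernel on $\mathcal E$ is bounded, and its expected dimension is $o(n)$.\qed

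\subsection{Further examples}
The first assertion of Theorem~\ref{Thm_univ} uses only {\bf SGN} and~\eqref{eqAMGM}. Both also hold for the $k$-SAT and $k$-NAESAT models of~\cite[Section~4.5]{CKPZ}, including at zero temperature.

\begin{corollary}
Let $J_1,\ldots,J_k$ be uniform signs and $c\in(0,1]$. Let $\PSI$ be proportional to
\[
1-c\prod_{i=1}^k\frac{1+J_i\sigma_i}2\qquad\text{or to}\qquad1-c\prod_{i=1}^k\frac{1+J_i\sigma_i}2-c\prod_{i=1}^k\frac{1-J_i\sigma_i}2.
\]
Then every spread design with this prior and $\sum_x|\lambda_x-d|=o(n)$ satisfies $I(\lambda)=I(\bar\lambda)+o(n)$.
\end{corollary}
\begin{proof}
For $z\in[0,1]$ we have $\Lambda(1-z)=-z+\sum_{l\geq2}z^l/(l(l-1))$. Since the $\pi_x$ are even, the terms that are linear in $\PSI$ have constant expectation. Hence, $\Erw\Lambda(\PSI(\THETA_{\partial a}))$ is a constant plus a non-negative combination of products
\[
\prod_{x\in\partial a}\Erw[(1+\THETA_x)^i(1-\THETA_x)^j].
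\]
All factors are non-negative, so~\eqref{eqAMGM} holds with $e_p$ in place of $e_k$. As in~\eqref{eqSand} we get $\cB(\lambda)=n\sup_\pi\{\frac dke_p(\pi)-\cS(\pi)\}+o(n)$. Theorems~\ref{Thm_main} and~\ref{Thm_best} complete the proof.
\end{proof}

\end{document}
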